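# Portmanteau test for multivariate asymmetric power GARCH models without spillovers: a tail threshold and lower bounds on the size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the portmanteau test of Boubacar Maïnassara, Kadmiri and Saussereau for the CCC-APGARCH(1,1) model, with Gaussian innovations and known or estimated powers, when the true process has no volatility spillovers. For almost every such parameter, the chi-square limit holds if and only if every spillover coefficient has infinite Fisher information. Otherwise the test over-rejects at every level. For $d$ independent, identically distributed series with a finite moment of order twice the power, the limiting probability of accepting the true model is $e^{-\Theta(d^2)}$. If at least two lags are used and the parameter set allows arbitrarily weak GARCH effects, no fixed critical value brings the worst-case asymptotic size below 98%, even for two series and over interior parameters.

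## 1. Introduction

A multivariate GARCH model may let the volatility of one series react to the past of the others. Such spillovers are absent from the constant conditional correlation (CCC) model of Bollerslev (1990) and present in its extension by Jeantheau (1998). Francq and Zakoïan (2012) added leverage effects, and Boubacar Maïnassara, Kadmiri and Saussereau (2022) added one power per component. The first-order version of this last model, the CCC-APGARCH(1,1), is

$$
\varepsilon_t=H_t^{1/2}\eta_t,\qquad H_t=D_tRD_t,\qquad v_t=\omega+A^+z_{t-1}^++A^-z_{t-1}^-+Bv_{t-1}. \tag{1.1}
$$

Here $D_t=\operatorname{diag}(h_{1t}^{1/2},\dots,h_{dt}^{1/2})$, $v_{it}=h_{it}^{\delta_i/2}$, $z_{it}^\pm=(\varepsilon_{it}^\pm)^{\delta_i}$ and $x^\pm=\max(0,\pm x)$. The matrices $A^\pm$ and $B$ have nonnegative entries, and $R$ is a correlation matrix.

Boubacar Maïnassara, Kadmiri and Saussereau (2024), hereafter BKS, check this model through the autocovariances of the sum of squared residuals, following Li and Mak (1994), Ling and Li (1997) and Carbon and Francq (2011). Their Theorems 3.2 and 3.4 give a chi-square limit with no moment condition on the returns. Their Assumption A6, however, places the parameter in the interior of the parameter space. Every series must then spill over into every other, which excludes Bollerslev's model. We ask how far A6 can be relaxed.

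Boundary effects on estimation are known from Andrews (1999) and Francq and Zakoïan (2007). Pedersen (2017) treats zero spillovers in the extended CCC model under finite sixth moments. The closest results on diagnostic checking are univariate. Jiang, Li and Zhu (2020) obtain a nonstandard boundary limit for a portmanteau statistic in a double autoregression, and avoid moment conditions by self-weighting. Ben and Jiang (2020) treat boundary parameters in APGARCH models with covariates. Cavaliere, Perera and Rahbek (2023) bootstrap other specification tests at the boundary. We know of no result that says when the unweighted multivariate test stays valid, or how large its distortion can be.

We answer both questions for Gaussian innovations and a true process without spillovers. Validity is decided by an explicit tail threshold, and it is heavy tails that save the test. For independent series, apart from one critical case, the chi-square limit holds exactly when $\mathbb E|\varepsilon_{jt}|^{2\delta_j}=\infty$ for every $j$. With lighter tails, each estimated spillover is constrained to be nonnegative and biases the residual autocovariances. For identically distributed independent series these biases add up over the $d(d-1)$ pairs, and they drive the limiting rejection probability to one as $d$ grows.

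Several tools are borrowed. We use the cone projection of Andrews (1999) and the Hellinger bound for likelihood estimators, as in Barron and Cover (1991). Our change of measure is familiar from branching processes in random environment (Geiger, Kersting and Vatutin, 2003), and our analyticity argument is in the spirit of Peres (1991).

Section 2 describes the estimator and the assumptions. Section 3 states the results, Section 4 gives numerical values, and Section 5 contains the proofs.

## 2. Quasi-maximum likelihood estimation

The parameter $\theta$ collects $\omega$, the entries of $A^\pm$ and $B$, the correlations and, when they are unknown, the powers. Everything below covers both cases. We call $\theta$ *admissible* if $\omega$ and $\delta$ are positive, $A^\pm$ and $B$ are nonnegative, $B$ has spectral radius less than one, and $R$ is positive definite.

Let $\tilde H_t(\theta)$ be computed from (1.1) with fixed initial values. The quasi-maximum likelihood estimator (QMLE) $\hat\theta$ minimizes over $\Theta$ the sum

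$$
\sum_{t=1}^n\tilde l_t(\theta),\qquad \tilde l_t(\theta)=\varepsilon_t'\tilde H_t^{-1}(\theta)\varepsilon_t+\log\det\tilde H_t(\theta).
$$

We take $H_t^{1/2}=D_tR^{1/2}$. The test statistic does not depend on this choice.

**B1:** $d\ge2$, and the $\eta_t$ are iid $\mathcal N(0,I_d)$.

**B2:** The true value $\theta_0$ is *spillover-free*, that is, $A_0^\pm=\operatorname{diag}(a_i^\pm)$ and $B_0=\operatorname{diag}(b_i)$ with $a_i^\pm,b_i>0$. Moreover $\mathbb E\log a_{it}<0$ for each $i$, where

$$
a_{it}=a_i^+(\xi_{it}^+)^{\delta_i}+a_i^-(\xi_{it}^-)^{\delta_i}+b_i,\qquad \xi_t=R_0^{1/2}\eta_t .
$$

We observe the stationary solution, for which $v_{i,t+1}=\omega_i+a_{it}v_{it}$. Quantities without an argument or a hat are taken at $\theta_0$.

**B3:** $\Theta$ is a compact set of admissible parameters, and it contains all admissible parameters close to $\theta_0$.

Under B1–B3, all the assumptions of BKS hold except A6. For $i\ne j$, put

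$$
\Gamma_{ij}=\min_{0\le\tau\le2}\mathbb E\big[a_{jt}^2\,a_{it}^{-\tau}\big]. \tag{2.1}
$$

**B4:** $\Gamma_{ij}\ne1$ for all $i\neq j$.

Since $\Gamma_{ij}$ is strictly increasing in $b_j$, B4 removes only a Lebesgue-null set of spillover-free parameters.

We split the coordinates of $\theta$ into three groups. The spillover coefficients $A_{ij}^+,A_{ij}^-,B_{ij}$ belong to $\mathcal L$ if $\Gamma_{ij}<1$ and to $\mathcal H$ if $\Gamma_{ij}>1$. All other coordinates form $\mathcal O$, and $\mathcal R=\mathcal O\cup\mathcal L$. Lemma 5.2 shows that $\mathcal H$ consists exactly of the coordinates with infinite Fisher information.

## 3. Diagnostic checking with portmanteau tests

For matrices write $F:G=\operatorname{Tr}(F'G)$ and $|F|^2=F:F$. For sequences of matrices write

$$
\langle F,G\rangle=\mathbb E[F_t:G_t],\qquad \langle F,G\rangle_n=\frac1n\sum_{t=1}^nF_t:G_t,\qquad \|F\|_n^2=\langle F,F\rangle_n .
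$$

Fix the number of lags $m\ge1$ and define

$$
s_t=\eta_t\eta_t'-I_d,\quad S_t=\operatorname{Tr}s_t,\quad F_{h,t}=S_{t-h}I_d,\quad M_{k,t}=H_t^{-1/2}\frac{\partial H_t}{\partial\theta_k}(H_t^{-1/2})'.
$$

A hat means that the quantity is computed from $\tilde H_t(\hat\theta)$, with $\hat S_t=0$ for $t\le0$. Let $\hat\psi_t=(\hat M_{k,t}:\hat s_t)_k=-\partial\tilde l_t(\hat\theta)/\partial\theta$. The ingredients of the BKS statistic are

$$
\hat r_h=\langle\hat F_h,\hat s\rangle_n,\qquad \hat C_{hk}=-\langle\hat F_h,\hat M_k\rangle_n,\qquad \hat J_{kl}=\langle\hat M_k,\hat M_l\rangle_n,
$$

$$
\hat\kappa=\frac1n\sum_t\hat S_t^2,\qquad \hat I=\frac1n\sum_t\hat\psi_t\hat\psi_t',\qquad \hat\Sigma=\hat J^{-1}\frac1n\sum_t\hat\psi_t\hat S_t(\hat S_{t-1},\dots,\hat S_{t-m}).
$$

The statistic is

$$
Q_n=n\,\hat r'\hat D^{-1}\hat r,\qquad \hat D=\hat\kappa^2I_m+\hat C\hat J^{-1}\hat I\hat J^{-1}\hat C'+\hat C\hat\Sigma+\hat\Sigma'\hat C',
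$$

and the test rejects when $Q_n>\chi_m^2(1-\alpha)$.

### 3.1. When the chi-square limit holds

Let $P_h$ be the orthogonal projection of $F_h$ on the span of $(M_k)_{k\in\mathcal R}$. For $k\in\mathcal L$, let $M_k^\perp$ be $M_k$ minus its projection on the span of $(M_l)_{l\in\mathcal O}$. For $h,h'\le m$ and $k,l\in\mathcal L$, put

$$
D_{hh'}=2\langle F_h-P_h,F_{h'}-P_{h'}\rangle,\quad J^*_{kl}=\langle M_k^\perp,M_l^\perp\rangle,\quad C^*_{hk}=-\langle F_h,M_k^\perp\rangle .
$$

Let $\pi$ be the projection on the nonnegative orthant of $\mathbb R^{\mathcal L}$ in the metric $J^*$.

**Theorem 3.1.** *Under B1–B4, the matrices $D$ and $J^*$ are nonsingular and*

$$
Q_n\xrightarrow{\ \mathrm d\ }Q=\big|N+D^{-1/2}\Delta\big|^2,\qquad \Delta=C^*\{\pi(Y)-Y\},
$$

*where $N\sim\mathcal N(0,I_m)$ and $Y\sim\mathcal N(0,2J^{*-1})$ are independent. If $\mathcal L$ is empty, then $\Delta=0$.*

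The limit is a mixture of noncentral chi-square laws, so the test is never conservative. The next result says when the noncentrality vanishes.

**Theorem 3.2.** *Assume B1–B4.*

*(i) If $\Gamma_{ij}>1$ for all $i\ne j$, then $Q_n\xrightarrow{\mathrm d}\chi_m^2$.*

*(ii) Suppose that $\Gamma_{ij}<1$ for some $i\ne j$. If $R_0=I_d$, or if $\theta_0$ lies outside a Lebesgue-null subset of the spillover-free parameters, then*

$$
\lim_{n\to\infty}\mathbb P\{Q_n>\chi_m^2(1-\alpha)\}>\alpha\qquad\text{for all }m\ge1\text{ and }\alpha\in(0,1).
$$

**Remark 3.1.** Taking $\tau=0$ gives $\Gamma_{ij}\le\mathbb Ea_{jt}^2$. Equality holds when $R_0=I_d$, because $\mathbb Ea_{it}^{-\tau}\ge1$ by Jensen's inequality. The series (5.1) below shows that $\mathbb Ea_{jt}^2<1$ if and only if $\mathbb E|\varepsilon_{jt}|^{2\delta_j}<\infty$. Hence, for independent series satisfying B4, one series with a finite moment of order $2\delta_j$ is enough to invalidate the test, and nothing else does.

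**Remark 3.2.** We do not decide the critical case $\Gamma_{ij}=1$, nor whether the null set in (ii) is empty.

### 3.2. Lower bounds on the size

In the next theorem, $Q$ is the limit as $n\to\infty$ with $d$ fixed.

**Theorem 3.3.** *Assume B1–B3 and $R_0=I_d$. Suppose that all components have the same parameters $(\omega,a^+,a^-,b,\delta)$, with $\mathbb Ea_{1t}^2<1$.*

*(i) There is $c>0$, depending only on these five parameters, such that for all $d\ge2$ and $m\ge1$,*

$$
\mathbb P(Q\le cd^2)\le e^{-cd^2}.
$$

*Both orders are exact. For each $m$ and $\alpha\in(0,1)$ there is $K$, independent of $d$, such that $\mathbb EQ\le Kd^2$ and $\mathbb P\{Q\le\chi_m^2(1-\alpha)\}\ge e^{-Kd^2}$.*

*(ii) Take $\delta=2$, $\omega=1$, $a^+=a^-=b=a$ and $m\ge2$. For every $d\ge2$ and every real $x$,*

$$
\liminf_{a\downarrow0}\mathbb P(Q>x)\ge1-p^{d(d-1)},\qquad p=\frac18+\frac{\arcsin(1/5)}{4\pi}=0.1410\ldots
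$$

Assumption A6 does not protect the worst-case size, because the same distortion occurs along sequences of interior points. Andrews and Guggenberger (2010) discuss this phenomenon in general. Let $\Theta_1$ be the set of points of $\Theta$ at which all the assumptions of BKS hold, including A6.

**Corollary 3.1.** *Under B1–B4, for every $x$,*

$$
\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_1}\mathbb P_\theta(Q_n>x)\ge\mathbb P(Q>x).
$$

*In particular, suppose that $m\ge2$ and that $\Theta$ contains all admissible parameters close to the point $\omega_i=1$, $\delta_i=2$, $A^\pm=B=0$, $R=I_d$. Then the left side is at least $1-p^{d(d-1)}>0.98$, whatever the critical value $x$.*

The distortion at spillover-free points can be removed by changing the statistic. The device is the classical orthogonalization of Neyman (1959) and Wooldridge (1990).

**Proposition 3.1.** *Let $r^\circ=\hat r+\hat C\hat J^{-1}n^{-1}\sum_t\hat\psi_t$, which equals $\hat r$ whenever $\hat\theta$ is interior. Under B1–B4, $n\,r^{\circ\prime}\hat D^{-1}r^\circ\xrightarrow{\mathrm d}\chi_m^2$.*

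## 4. Numerical illustration

The values below come from the formulas, and no simulation is used. Take independent standard GARCH(1,1) series, so that $\delta=2$, $a^+=a^-=a$ and $\Gamma_{ij}=(a+b)^2+2a^2$.

| $(a,b)$ | $\Gamma_{ij}$ | Limiting rejection probability |
|---|---|---|
| $(0.15,\,0.84)$ | $1.0251$ | exactly $\alpha$, for every $d$ |
| $(0.05,\,0.90)$ | $0.9075$ | above $\alpha$ for every $d$, and $1-e^{-\Theta(d^2)}$ as $d$ grows |

The bound $1-p^{d(d-1)}$ exceeds $0.9801$ for $d=2$ and $0.99999$ for $d=3$.

## 5. Appendix: Proofs of the main results

### 5.1. Preliminaries

The constants $K,c>0$ and $\varrho\in(0,1)$ may change from line to line, and $\nu\in(0,1)$ is a sufficiently small exponent. Put $L=\log n$ and $\mathcal F_t=\sigma(\eta_u,u\le t)$. Bounds on sample quantities are meant to hold with probability tending to one. We write $x_n\preceq y_n$ if, for every $\epsilon>0$, $x_n\le n^\epsilon y_n$ in this sense.

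By B2, $\mathbb Ea_{it}^\nu<1$. Hence

$$
v_{it}=\omega_i\sum_{l\ge0}\Pi_{i,l},\qquad \Pi_{i,l}=a_{i,t-1}\cdots a_{i,t-l}, \tag{5.1}
$$

has a small positive moment, and so does $\varepsilon_t$.

**An envelope.** The stationary version of $\tilde v_t(\theta)$ is $\sum_{l\ge0} B^l(\omega+A^+z^+_{t-1-l}+A^-z^-_{t-1-l})$. On $\Theta$ we have $\|B^l\|\le K\varrho^l$, and both versions are bounded away from zero. Put

$$
T_t(\theta)=\tilde H_t^{-1/2}(\theta)H_t^{1/2},\qquad V_t(\theta)=T_t(\theta)T_t(\theta)'-I_d .
$$

Differentiating the series shows that the stationary ergodic sequence $Z_t=K(1+\sum_{l\ge0}\varrho^l|\varepsilon_{t-l}|^K)^K$ has the following properties, uniformly on $\Theta$. It bounds $\tilde H_t$, $T_t$, $V_t$, $\tilde l_t$, the $\theta$-dependent versions of $M_{k,t}$ and $s_t$, and their derivatives of order at most two. Each of these differs from its stationary version by at most $\varrho^tZ_t$.

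Since $\mathbb EZ_t^\nu<\infty$, we have $\max_{t\le n}Z_t\le n^K$. Initial values therefore have an effect of at most $n^{-10}$ for $L^2<t\le n$. Also, the maximum of $Z_t$ over the first and last $L^2$ dates is $\preceq1$.

**Derivatives.** Let $X_t$ be the matrix $(\partial\log h_{it}/\partial\theta_k)_{i,k}$, with columns $X_{k,t}$. Write $M_t(u)=\sum_ku_kM_{k,t}$. If $\dot R$ is the correlation part of $u$ and $E=\operatorname{diag}(X_tu)$, then

$$
M_t(u)=R^{-1/2}\big(\tfrac12ER+\tfrac12RE+\dot R\big)R^{-1/2}.
$$

The bracket has diagonal $E$. Thus $|M_t(u)|$ is comparable to $|X_tu|+|\dot R|$, and the same holds uniformly on $\Theta$.

For a coordinate $k$ of the $i$th volatility equation, only the $i$th entry of $X_{k,t}$ is nonzero. It equals

$$
\frac2{\delta_i}\frac{U_{k,t}}{v_{it}},\qquad U_{k,t}=\sum_{l\ge0}b_i^l\,g_{k,t-1-l}, \tag{5.2}
$$

where $g_{k,t}$ is $1$, $z_{jt}^\pm$ or $v_{jt}$ for the coordinates $\omega_i$, $A^\pm_{ij}$ or $B_{ij}$. For $\delta_i$, take $g_{k,t}=(a_i^+z_{it}^++a_i^-z_{it}^-)\log|\varepsilon_{it}|$ and subtract $2\delta_i^{-2}\log v_{it}$.

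Restarting the recursions at time $t-l$ gives a function $X_t^{(l)}$ of $\xi_{t-1},\dots,\xi_{t-l}$ with

$$
\mathbb E|X_t-X_t^{(l)}|^\nu\le K\varrho^l. \tag{5.3}
$$

Indeed, the error on $v_{i,t-r}$ is $a_{i,t-r-1}\cdots a_{i,t-l}(v_{i,t-l}-\omega_i)$, the weights in (5.2) are geometric, and the denominators are bounded below.

**Lemma 5.1.** *If $\Gamma_{ij}<1$, then $v_{jt}/v_{it}\in L^r$ for some $r>2$. If $\Gamma_{ij}>1$, then $\mathbb E\min(v_{jt}/v_{it},x)^2\ge x^c$ for all large $x$.*

*Proof.* Let $\tau$ attain the minimum $\Gamma=\Gamma_{ij}$ in (2.1).

If $\Gamma<1$, then $\mathbb E[a_{jt}^ra_{it}^{-\tau}]<1$ for some $r>2$. By (5.1), $v_{it}\ge\omega_i\max(1,\Pi_{i,l})\ge\omega_i\Pi_{i,l}^{\tau/r}$. Minkowski's inequality gives

$$
\|v_{jt}/v_{it}\|_r\le K\sum_l\big(\mathbb E[a_{jt}^ra_{it}^{-\tau}]\big)^{l/r}<\infty .
$$

If $\Gamma>1$, let $\tilde{\mathbb P}$ have density $\Pi_{j,l}^2\Pi_{i,l}^{-\tau}/\Gamma^l$. Under $\tilde{\mathbb P}$, the variables $\xi_{t-1},\dots,\xi_{t-l}$ are iid and independent of $v_{t-l}$, whose law is unchanged. Let $\mu=\tilde{\mathbb E}\log a_{i,t-1}$. The first-order condition in (2.1) gives $\mu\le0$ if $\tau=0$, $\mu=0$ if $0<\tau<2$, and $\mu\ge0$ if $\tau=2$. In every case $2\mu^+=\tau\mu$.

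Put $\Pi^*=\max_{0\le r\le l}\Pi_{i,r}$. By the law of large numbers, the event

$$
\{v_{i,t-l}\le K,\quad (\Pi^*)^2\le\Gamma^{l/2}\Pi_{i,l}^\tau,\quad \Pi_{j,l}\le e^{Kl}\}
$$

has $\tilde{\mathbb P}$-probability at least $1/2$ for large $l$. On it, $v_{it}\le Kl\Pi^*$ and $v_{jt}\ge\omega_j\Pi_{j,l}$, so that $\min(v_{jt}/v_{it},e^{Kl})\ge c\,\Pi_{j,l}/(l\Pi^*)$. Changing the measure back gives

$$
\mathbb E\min(v_{jt}/v_{it},e^{Kl})^2\ge c\,l^{-2}\Gamma^{l/2}.
$$

Take $l$ proportional to $\log x$. $\square$

Let $G=\{t:L^2<t\le n,\ Z_t\le n^{1/8}\}$. By Markov's inequality, the proportion of dates outside $G$ is at most $n^{-\nu/9}$.

**Lemma 5.2.** *Assume B1–B4.*

*(a) For some $r>2$, $M_{k,t}\in L^r$ for all $k\in\mathcal R$.*

*(b) If $M_t(u)=0$ a.s., then $u=0$.*

*(c) Let $w$ range over the vectors supported on $\mathcal H$. Then $\mathbb E|M_t(w)|^2=\infty$ for $w\neq0$. Moreover, for some $\gamma\in(0,1/4)$, $\|\mathbf 1_GM(w)\|_n\ge n^\gamma|w|$ simultaneously for all $w$.*

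*Proof.* (a) We have $b_i^lv_{i,t-l}/v_{it}\le b_i^l/\Pi_{i,l}$. This bound is independent of $\mathcal F_{t-l-1}$ and decays geometrically in every $L^r$. By (5.2), it suffices to bound $g_{k,t}/v_{i,t+1}$. For $A_{ij}^\pm$ and $B_{ij}$, this ratio is at most $K(1+|\xi_{jt}|^{\delta_j})v_{jt}/v_{it}$, and Lemma 5.1 applies when $j\ne i$. For $\omega_i$ it is bounded. For $\delta_i$, note that $\log|\varepsilon_{it}|$ and $\log v_{it}$ have all moments.

(b) We have $\dot R=0$ and $X_tu=0$. Condition on $\mathcal F_{t-1}$, fix the other coordinates of $\varepsilon_t$, and view row $i$ of $X_{t+1}u=0$ as an identity in $z=z_{it}^+>0$. It says that

$$
u_{\delta_i}\{a_i^+z\log z-(y+a_i^+z)\log(y+a_i^+z)\}
$$

is affine in $z$, where $y=\omega_i+b_iv_{it}>0$. Hence $u_{\delta_i}=0$.

It then follows from (5.2) that $\sum_ku_kg_{k,t}=0$, the sum being over row $i$. The coefficients of the $z_{jt}^\pm$ vanish because $\varepsilon_t$ has a positive conditional density. The others vanish because $v_t$ has a density.

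(c) Let $|w|=1$. Choose a pair $(i,j)$ whose block $w_{ij}\in\mathbb R^3$ has norm at least $1/d$. Summing over row $i$ in (5.2) gives

$$
|X_{t+1}w|+|X_tw|\ge c\,\Big|\sum_kw_kg_{k,t}\Big|\Big/v_{i,t+1}.
$$

Substitute $v_{lt}=\omega_l+a_{l,t-1}v_{l,t-1}$ in the numerator. It becomes a linear combination, with $\mathcal F_{t-2}$-measurable coefficients, of the products $\phi(\xi_t)\phi'(\xi_{t-1})$, where $\phi$ and $\phi'$ range over $1$ and the functions $(x_l^\pm)^{\delta_l}$. Three of the coefficients are the entries of $a_j^+v_{j,t-1}w_{ij}$.

On the unit cube in $(\xi_t,\xi_{t-1})$, these products are bounded and linearly independent, and $v_{i,t+1}\le Kv_{i,t-1}$. Hence, with conditional probability at least $c$,

$$
|X_{t+1}w|+|X_tw|\ge c\,v_{j,t-1}/v_{i,t-1}.
$$

By stationarity and Lemma 5.1, $\mathbb E\min(|X_tw|,x)^2\ge x^c$ for large $x$, uniformly in $w$. This proves the first claim.

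Now let $\bar X_t=X_t\min(1,x/|X_t|)$. For large $x$,

$$
\mathbb E|\bar X_tw|^2\ge\mathbb E\min(|X_tw|,x^{\nu/2})^2-x^\nu\,\mathbb P(|X_t|>x)\ge x^c .
$$

By (5.3), the entries of $\bar X_t'\bar X_t$ have autocovariances at most $Kx^4\varrho^l$ at lag $l$. Their sample means are therefore within $O_{\mathbb P}(x^2n^{-1/2})$ of their expectations. Deleting the dates outside $G$ costs at most $x^2n^{-\nu/9}$. Take $x=n^{\nu/20}$ and use $|X_tw|\ge|\bar X_tw|$. $\square$

**Lemma 5.3.** *Let $W_t(\phi)$ be symmetric $\mathcal F_{t-1}$-measurable matrices, indexed by a bounded subset of a Euclidean space. Suppose that their suprema and Lipschitz constants are at most $n^K$ for $t\le n$. Then, simultaneously for all $\phi$,*

$$
\sqrt n\,|\langle W(\phi),s\rangle_n|\le KL\{n^{-1/2}+\|W(\phi)\|_n\}.
$$

*Proof.* For a fixed symmetric matrix with $|W|\le1/4$, we have $\mathbb E\exp(W:s_t)\le\exp(2|W|^2)$. Fix $\phi$ and an integer $j\ge0$. Keep only the dates at which $\sum_{r\le t}|W_r|^2\le4^j$, which is a predictable condition, and scale by $2^{-j-2}$. The exponential supermartingale gives

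$$
\mathbb P\Big(\Big|\sum_tW_t:s_t\Big|>2^{j+2}x,\ \sum_t|W_t|^2\le4^j\Big)\le2e^{1/8-x}.
$$

Take $x=KL$ and a union bound over $O(L)$ values of $j$ and a net of mesh $n^{-K}$. $\square$

### 5.2. Proof of Theorem 3.1

Write $\hat u=\hat\theta-\theta_0=\hat u_{\mathcal R}+\hat u_{\mathcal H}$. The proof has five steps.

**(i) A preliminary rate.** Let $\Lambda_n(\theta)=\sum_t\{\tilde l_t(\theta)-\eta_t'\eta_t-\log\det H_t\}$. Put

$$
\beta_t(\theta)=\tfrac12\log\det\frac{I_d+T_t'T_t}{2}-\tfrac12\log|\det T_t|=\tfrac12\sum_i\log\cosh(\log\tau_i),
$$

where the $\tau_i$ are the singular values of $T_t=T_t(\theta)$. Gaussian integration shows that $\exp\{\sum_t\beta_t(\theta)-\Lambda_n(\theta)/4\}$ has mean one. Markov's inequality on a net of mesh $n^{-K}$, together with the envelope, gives

$$
\sum_t\beta_t(\theta)\le\Lambda_n(\theta)/4+KL\qquad\text{for all }\theta\in\Theta.
$$

Moreover $\Lambda_n(\hat\theta)\le\Lambda_n(\theta_0)=O_{\mathbb P}(1)$.

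Define $e_t(\theta)=\max_i|\log(\tilde h_{it}(\theta)/h_{it})|+|R-R_0|$. With $y=2\max_i|\log\tau_i|$, we have $e^{-y}H_t\le\tilde H_t(\theta)\le e^yH_t$, and hence $e_t(\theta)\le Ky$. Consequently

$$
\sum_{t=1}^n\min(\hat e_t,\hat e_t^2)\le KL. \tag{5.4}
$$

Next we check identifiability. Suppose that the stationary version of $e_t(\theta)$ vanishes a.s. Then $R=R_0$ and, given the past, the two expressions for $h_{i,t+1}$ agree as functions of $\varepsilon_t\in\mathbb R^d$. So $A^\pm$ is diagonal. The behaviour as $\varepsilon_{it}\to0$ identifies $\delta_i$, and then $A^\pm$. Finally $\omega$ and $B$ are identified because $v_t$ has a density.

The uniform ergodic theorem for $\min(1,e_t^2(\theta))$ and (5.4) now give $\hat u\to0$ in probability.

By Lemma 5.2(b), choose $K_0$ such that $\mathbb E[|M_t(u)|^2;Z_t\le K_0]$ is a positive definite form in $u$. For $t>L^2$ with $Z_t\le K_0$, Taylor's formula gives

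$$
1\ge\hat e_t\ge c|M_t(\hat u)|-K|\hat u|^2-n^{-9}.
$$

The ergodic theorem and (5.4) then yield

$$
|\hat u|^2\le KL/n. \tag{5.5}
$$

**(ii) Control of the residuals.** We claim that $\max_{t\le n}\hat e_t=o_{\mathbb P}(L)$. On the first and last $L^2$ dates this follows from the envelope.

Let $q_t=\hat h_{it}/h_{it}$. We have $\hat v_{i,t+1}\ge\hat B_{ii}\hat v_{it}$, $v_{i,t+1}\le(1+a_{it})v_{it}$ and $\max_{t\le n}a_{it}\le L^K$. Thus $q_{t+1}\ge L^{-K}q_t$ for all $t<n$.

If $q_t\ge n^\epsilon$ at one of the remaining dates, the next $\lfloor\sqrt L\rfloor$ values exceed $n^{\epsilon/2}$. If $q_t\le n^{-\epsilon}$, the preceding $\lfloor\sqrt L\rfloor$ values are below $n^{-\epsilon/2}$. In both cases the sum in (5.4) is at least $cL^{3/2}$, which is impossible. The claim follows.

We have $|\hat T_t-I_d|\le K\hat e_t\exp(\hat e_t)$ and

$$
\hat s_t=\hat T_ts_t\hat T_t'+\hat V_t. \tag{5.6}
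$$

With (5.4) and $\max_t|s_t|\le KL$, this gives

$$
\max_t\big(|\hat T_t|+|\hat s_t|\big)\preceq1,\qquad \|\hat T-I_d\|_n+\|\hat V\|_n+\|\hat s-s\|_n\preceq n^{-1/2}. \tag{5.7}
$$

The derivative of the stationary version of $V_t$ at $\theta_0$ is $-M_t$. By (5.5), for $t\in G$,

$$
|\hat M_{k,t}-M_{k,t}|\le n^{-1/4},\qquad |\hat V_t+M_t(\hat u)|\le n^{-3/4}. \tag{5.8}
$$

Hence $\|\mathbf 1_GM(\hat u_{\mathcal H})\|_n\preceq n^{-1/2}$, and Lemma 5.2(c) gives $|\hat u_{\mathcal H}|\preceq n^{-1/2-\gamma}$. The same lemma gives $\|\hat M(w)\|_n\ge n^\gamma|w|/2$ for $w$ supported on $\mathcal H$.

Let $G'=\{t\in G:Z_t\le n^{\gamma/2}\}$, which omits a proportion at most $n^{-c}$ of the dates. For $t\in G'$ and all such $w$,

$$
|\hat V_t+M_t(\hat u_{\mathcal R})|\le n^{-1/2-c},\qquad |\hat M_t(w)|\le n^{-c}\|\hat M(w)\|_n. \tag{5.9}
$$

**(iii) Two expansions.** Let $W$ be one of the sequences $F_h$, or $M_k$ with $k\in\mathcal R$. We first show that

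$$
\|\hat W-W\|_n\le n^{-c}. \tag{5.10}
$$

For $F_h$ this follows from (5.7). For $M_k$ we prove that, uniformly in $t\le n$,

$$
|\hat M_{k,t}|\preceq1+\sum_{0\le l\le L^2}|X_{k,t-l}|. \tag{5.11}
$$

For $t\le L^2$, use the envelope. For a correlation, $\hat M_{k,t}$ is bounded. For a power, it is $O(L)$, because the logarithms of $|\varepsilon_{jt}|$ and $\hat v_{jt}$ are uniformly $O(L)$.

For any other coordinate, say of row $i$, let $\iota_i$ be the $i$th basis vector. Then

$$
\partial_k\tilde v_t(\hat\theta)=\sum_{l=0}^{t-1}\hat B^l\iota_i\,\hat g_{k,t-1-l},\qquad (\hat B^l)_{i'i}\,\hat v_{i,t-l}\le\hat v_{i't}.
$$

The terms with $l>L^2/2$ are negligible. Thus $|\hat X_{k,t}|\le1+K\sum_{l\le L^2/2}\hat g_{k,t-1-l}/\hat v_{i,t-l}$. By step (ii) and $L|\hat u|\to0$, each summand is $\preceq g_{k,t-1-l}/v_{i,t-l}\le K|X_{k,t-l}|$. This proves (5.11).

By (5.11) and Lemma 5.2(a), $n^{-1}\sum_t|\hat M_{k,t}|^r\preceq1$. Hölder's inequality outside $G$ and (5.8) on $G$ give (5.10).

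Since $W_t\in L^r$ with $r>2$, we also have

$$
\max_t|W_t|\le n^{1/2-c},\qquad \|\mathbf 1_{G'^c}W\|_n+\|\mathbf 1_{G'^c}\hat W\|_n\le n^{-c}. \tag{5.12}
$$

By (5.6), $\langle\hat W,\hat s\rangle_n=\langle\hat T'\hat W\hat T,s\rangle_n+\langle\hat W,\hat V\rangle_n$. From (5.7), (5.10) and (5.12), $\|\hat T'\hat W\hat T-W\|_n\le n^{-c}$. This difference is the value at $\hat\theta$ of a predictable family, so Lemma 5.3 lets us replace the first term by $\langle W,s\rangle_n$ with error $o_{\mathbb P}(n^{-1/2})$.

In the second term, replace $\hat W$ by $W$ using (5.7) and (5.10). Then replace $\hat V$ by $-M(\hat u_{\mathcal R})$. On $G'$ use (5.9). Outside $G'$ use (5.12) and $\|\hat V+M(\hat u_{\mathcal R})\|_n\preceq n^{-1/2}$. We obtain

$$
\sqrt n\langle\hat W,\hat s\rangle_n=\sqrt n\langle W,s\rangle_n-\langle W,M(\sqrt n\,\hat u_{\mathcal R})\rangle_n+o_{\mathbb P}(1). \tag{5.13}
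$$

Splitting the dates in the same way, (5.9) and (5.12) give

$$
|\langle\hat W,\hat M(w)\rangle_n|\le n^{-c}\|\hat M(w)\|_n\qquad\text{for all }w\text{ supported on }\mathcal H. \tag{5.14}
$$

**(iv) Limit of $\sqrt n\,\hat r$.** Let $J=(\langle M_k,M_l\rangle)$ and $C=(-\langle F_h,M_k\rangle)$, with $k,l\in\mathcal R$. By Lemma 5.2, $J$ and $J^*$ are finite and nonsingular. Put $Y_n=J^{-1}\sqrt n(\langle M_k,s\rangle_n)_{k\in\mathcal R}$.

The first-order conditions for $\hat\theta$ say that $\langle\hat M_k,\hat s\rangle_n=0$ for $k\in\mathcal O$. For $k\in\mathcal L$, this quantity is nonpositive, and it is zero when $\hat u_k>0$. By (5.13), these are the conditions for $\sqrt n\,\hat u_{\mathcal R}$ to be the $J$-projection of $Y_n+o_{\mathbb P}(1+\sqrt n|\hat u_{\mathcal R}|)$ on the cone $\mathbb R^{\mathcal O}\times[0,\infty)^{\mathcal L}$. This projection, denoted $\bar\pi$, is Lipschitz. Therefore $\sqrt n\,\hat u_{\mathcal R}=\bar\pi(Y_n)+o_{\mathbb P}(1)$.

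Apply (5.13) to $F_h$, and note that $\sqrt n\langle P_h,s\rangle_n=-(CY_n)_h$. This gives

$$
\sqrt n\,\hat r_h=\sqrt n\langle F_h-P_h,s\rangle_n+\big(C\{\bar\pi(Y_n)-Y_n\}\big)_h+o_{\mathbb P}(1).
$$

For predictable symmetric matrices, $\mathbb E[(W_t:s_t)(W'_t:s_t)]=2\langle W,W'\rangle$. By the central limit theorem for stationary ergodic martingale differences, the vector of first terms and $Y_n$ converge jointly to $\mathcal N(0,D)$ and $\mathcal N(0,2J^{-1})$. The limits are independent because $F_h-P_h$ is orthogonal to every $M_k$, $k\in\mathcal R$.

Let $x=\bar\pi(Y_n)-Y_n$. Since the coordinates in $\mathcal O$ are unconstrained, $M(x)=\sum_{k\in\mathcal L}x_kM_k^\perp$. Hence $Cx=C^*x_{\mathcal L}$ and $x_{\mathcal L}=\pi(Y_{n,\mathcal L})-Y_{n,\mathcal L}$. The $\mathcal L$-block of $J^{-1}$ is $J^{*-1}$. Thus

$$
\sqrt n\,\hat r\xrightarrow{\ \mathrm d\ }D^{1/2}N+\Delta .
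$$

**(v) Convergence of $\hat D$ and invertibility of $D$.** By (5.10), the $\mathcal R$-block of $\hat J$ tends to $J$. Together with (5.14) and $\|\hat M(w)\|_n\ge n^\gamma|w|/2$, this shows that $\hat J$ is invertible.

The sequence $\hat P_h=-\sum_k(\hat C\hat J^{-1})_{hk}\hat M_k$ is the empirical projection of $\hat F_h$ on the span of all the $\hat M_k$. Write $\hat P_h=\hat M(x_h)+\hat M(w_h)$, with $x_h$ supported on $\mathcal R$ and $w_h$ on $\mathcal H$. The normal equations and (5.14) give

$$
\|\hat M(w_h)\|_n^2=\langle\hat F_h-\hat M(x_h),\hat M(w_h)\rangle_n\le n^{-c}(1+|x_h|)\|\hat M(w_h)\|_n .
$$

The normal equations indexed by $\mathcal R$ then show that $x_h$ converges to the coefficient vector of $P_h$. Hence $\|\hat M(w_h)\|_n\le n^{-c}$.

Put $\hat p_{h,t}=\hat P_{h,t}:\hat s_t$ and $\hat f_{h,t}=\hat S_t\hat S_{t-h}$. By definition,

$$
\hat D_{hl}=\hat\kappa^2\mathbf 1_{h=l}+\langle\hat p_h,\hat p_l\rangle_n-\langle\hat p_h,\hat f_l\rangle_n-\langle\hat f_h,\hat p_l\rangle_n .
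$$

By (5.7), (5.10) and (5.12), we may replace $\hat p_{h,t}$ and $\hat f_{h,t}$ by $P_{h,t}:s_t$ and $F_{h,t}:s_t$, with errors tending to zero in $\|\cdot\|_n$. Also $\hat\kappa\to2d$ and $\langle F_h,F_l\rangle=2d^2\mathbf 1_{h=l}$. The ergodic theorem gives $\hat D\to D$.

If $D$ were singular, then $\sum_h\lambda_hF_{h,t}=M_t(u)$ a.s. for some $u$ and some $\lambda\ne0$. This forces $(X_tu)_1=\sum_h\lambda_hS_{t-h}$. Choose $h$ with $\lambda_h\neq0$, and let $x=\xi_{1,t-h}\to\infty$ with all other innovations fixed, as Fubini's theorem permits. The right side has exact order $x^2$. On the left, $v_{1t}$ has exact order $x^{\delta_1}$ and its derivatives are $O(x^{\delta_1}\log x)$, so the left side is $O(\log x)$. This is a contradiction, and the theorem follows. $\square$

### 5.3. Proof of Theorem 3.2

Part (i) is the case $\mathcal L=\emptyset$ of Theorem 3.1.

For (ii), it suffices to show that $C^*\ne0$. Indeed, $\pi(Y)=0$ on the cone $\{J^*Y\le0\}$, which has nonempty interior. So $C^*\neq0$ implies $\mathbb P(\Delta\ne0)>0$. A noncentral chi-square variable exceeds any positive threshold with strictly larger probability than a central one.

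**(i) Independent series.** Let $R_0=I_d$. The $M_k$ associated with correlations have zero diagonal, and the others equal $\operatorname{diag}(X_{k,t})$. For $k\in\mathcal O$ in row $i$, $X_{k,t}$ depends only on series $i$. For $\omega_i$, it is proportional to $1/v_{it}$. For $k\in\mathcal L$ attached to the pair $(i,j)$, $U_{k,t}$ depends only on series $j$. Therefore

$$
M_{k,t}^\perp=\frac2{\delta_i}\,\frac{U_{k,t}-\mathbb EU_{k,t}}{v_{it}}\,\iota_i\iota_i',\qquad C^*_{hk}=-\frac2{\delta_i}\,\mathbb E[v_{it}^{-1}]\operatorname{Cov}(\eta_{j,t-h}^2,U_{k,t}). \tag{5.15}
$$

For $h=1$, this covariance is zero when $k$ is $B_{ij}$. When $k$ is $A_{ij}^\pm$, it equals $\delta_j\,\mathbb Ev_{jt}\,\mathbb E(\eta_{jt}^+)^{\delta_j}>0$. Thus $C^*\neq0$.

**(ii) General correlations.** Fix $i\neq j$, and let $k$ be $A_{ij}^+$. The number $C^*_{1k}$ is defined whenever $\Gamma_{ij}<1$. We show that it is a nonzero analytic function of suitable parameters.

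Fix $\omega$, $\delta$, the $b_l\in(0,1)$, and positive numbers $\bar a_l^\pm$. Given a positive definite matrix $\Omega$, let $R_0$ be its correlation matrix and put $a_l^\pm=\bar a_l^\pm\Omega_{ll}^{\delta_l/2}$. Then $\zeta_t=(\Omega_{ll}^{1/2}\xi_{lt})_l$ is $\mathcal N(0,\Omega)$, and $a_{lt}$ is a function of $\zeta_{lt}$ that does not involve $\Omega$.

Let $\mathcal U$ be the open set of $\Omega$ for which B2 holds and $\Gamma_{ij}<1$. It is connected. Starting from any point, decrease $\Omega_{jj}$ at fixed correlations until $\mathbb Ea_{jt}^2<1$, then move $R_0$ linearly to $I_d$, then decrease all the variances. This path stays in $\mathcal U$.

By (5.2), $C^*_{1k}$ is an analytic function of $\Omega$ and of finitely many expectations $\mathbb E_\Omega f$. Each $f$ is a fixed functional of $(\zeta_u)_{u<t}$, namely a product of at most two of the terms that make up $S_{t-1}$, $X_{k,t}$ and the $X_{l,t}$, $l\in\mathcal O$. The proofs of Lemma 5.2(a) and (5.3) are locally uniform on $\mathcal U$. So, locally uniformly, $f$ has a moment of order greater than one, and $\mathbb E_\Omega|f-f_l|^\nu\le K\varrho^l$ for fixed functions $f_l$ of $l$ consecutive innovations.

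Truncate $f_l$ at $\pm e^{cl}$, with $c$ small, and call the result $\bar f_l$. Then $\|f-\bar f_l\|_r\le K\varrho^l$ for some $r>1$, uniformly near a given $\Omega_0\in\mathcal U$. With $\varphi_\Omega$ the Gaussian density,

$$
\mathbb E_\Omega f=\mathbb E_\Omega\bar f_1+\sum_{l\ge1}\mathbb E_{\Omega_0}\Big[(\bar f_{l+1}-\bar f_l)\prod_{u=1}^{l+1}\frac{\varphi_\Omega(\zeta_{t-u})}{\varphi_{\Omega_0}(\zeta_{t-u})}\Big].
$$

Every term is holomorphic for complex symmetric $\Omega$ near $\Omega_0$. The $L^{r/(r-1)}$ norm of each density ratio tends to one as $\Omega\to\Omega_0$. By Hölder's inequality, the series converges uniformly in a complex neighbourhood of $\Omega_0$.

Hence $C^*_{1k}$ is real analytic on $\mathcal U$. It is nonzero at diagonal $\Omega$ by (5.15), so its zero set is Lebesgue-null. The map $\Omega\mapsto(a^+,R_0)$ is a diffeomorphism. Fubini's theorem over $\omega$, $\delta$, $b$ and the ratios $a_l^-/a_l^+$, followed by a union over the pairs $(i,j)$, completes the proof. $\square$

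### 5.4. Proof of Theorem 3.3

Here B4 holds and every spillover coefficient lies in $\mathcal L$. By (5.15) and independence, the $M_k^\perp$ attached to different pairs are orthogonal. So $J^*$ consists of $d(d-1)$ copies of a $3\times3$ block $J_1$, and $C^*$ consists of copies of an $m\times3$ block $C_1$. Neither block depends on $d$. Thus

$$
\Delta=\sum_{i\ne j}C_1\{\pi_1(Y_{ij})-Y_{ij}\}, \tag{5.16}
$$

where the $Y_{ij}$ are iid $\mathcal N(0,2J_1^{-1})$ and $\pi_1$ is the $J_1$-projection on $[0,\infty)^3$. Put $\Xi=D^{1/2}N+\Delta$. For every $\lambda\ne0$, the Cauchy–Schwarz inequality gives

$$
Q\ge(\lambda'\Xi)^2/\lambda'D\lambda. \tag{5.17}
$$

**(i) Growth with the dimension.** By (5.15), the first row of $C_1$ has two negative entries and one zero. Since $\mathbb EY_{ij}=0$ and $\pi_1\ge0$, we get $\mathbb E\Xi_1=-\mu\,d(d-1)$, where $\mu>0$ does not depend on $d$ or $m$.

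We have $D_{11}\le4d^2$. So $\Xi_1$ is a $Kd$-Lipschitz function of a standard Gaussian vector, and Gaussian concentration gives

$$
\mathbb P\{\Xi_1\ge-\mu\,d(d-1)/2\}\le e^{-cd^2}.
$$

Outside this event, (5.17) gives $Q\ge\mu^2(d-1)^2/16$. This is the first bound.

With probability $e^{-O(d^2)}$, all the $Y_{ij}$ lie in the orthant, and then $Q=|N|^2$. This gives the lower bound on the acceptance probability.

For the mean, put $f_{jt}=\sum_h\lambda_h(\eta_{j,t-h}^2-1)$, so that $\sum_h\lambda_hF_{h,t}=\sum_{i,j}f_{jt}\iota_i\iota_i'$. Let $\bar U_{jt}\in\mathbb R^3$ collect the centred variables $U_{k,t}$ of a pair $(i,j)$. For $i\ne j$, consider the terms $(f_{jt}-x_{ij}'\bar U_{jt}/v_{it})\iota_i\iota_i'$. They are mutually orthogonal, and they are orthogonal to the $f_{it}\iota_i\iota_i'$ and to the $M_k$, $k\in\mathcal O$. Therefore

$$
\lambda'D\lambda\ge2d(d-1)\min_{x\in\mathbb R^3}\mathbb E\big(f_{2t}-x'\bar U_{2t}/v_{1t}\big)^2 .
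$$

The minimum is a positive definite form in $\lambda$. Otherwise $v_{1t}f_{2t}$ would be a function of the second series alone for some $\lambda\ne0$, although $v_{1t}$ is nondegenerate and independent of that series. Hence $D\ge cd^2I_m$. By (5.16), $\mathbb E|\Delta|^2\le Kd^4$, and so $\mathbb EQ=m+\mathbb E\Delta'D^{-1}\Delta\le Kd^2$.

**(ii) The explicit constant.** Now $v_{jt}=1+a(1+\eta_{j,t-1}^2)v_{j,t-1}$. Divide the third coordinate of $\bar U_{jt}$ by $a$. This positive rescaling preserves the orthant and does not change $\Delta$. As $a\downarrow0$, for all $i$ and $j$,

$$
\frac{\bar U_{jt}}{v_{it}}\longrightarrow\Big((\eta_{j,t-1}^+)^2-\tfrac12,\ (\eta_{j,t-1}^-)^2-\tfrac12,\ \eta_{j,t-2}^2-1\Big)'\quad\text{in }L^2. \tag{5.18}
$$

It follows that

$$
J_1\to J_0=\begin{pmatrix}5/4&-1/4&0\\-1/4&5/4&0\\0&0&2\end{pmatrix}.
$$

Take $\lambda=(1,1,0,\dots,0)'$. The three limits in (5.18) add up to $f_{jt}$. For all $i$ and $j$, including $i=j$, each entry of $\bar U_{jt}/v_{it}$ times $\iota_i\iota_i'$ lies in the span of the $M_k$. Hence $\lambda'D\lambda\to0$. Also $\lambda'C_1\to-(1,1,1)J_0$. By (5.16),

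$$
\lambda'\Xi\xrightarrow{\ \mathrm d\ }-\sum_{i\ne j}(1,1,1)\,J_0\{\pi_0(Y_{ij})-Y_{ij}\},
$$

where now $Y_{ij}\sim\mathcal N(0,2J_0^{-1})$ and $\pi_0$ is the $J_0$-projection.

The optimality conditions for $\pi_0$ show that $J_0\{\pi_0(y)-y\}$ is nonnegative, and zero only when $y$ lies in the orthant. The limit is therefore nonzero unless every $Y_{ij}$ lies in the orthant. The first two coordinates of $Y_{ij}$ have correlation $1/5$, and the third is independent of them. The orthant thus has probability

$$
\frac12\Big(\frac14+\frac{\arcsin(1/5)}{2\pi}\Big)=p .
$$

The result follows from (5.17). $\square$

### 5.5. Proof of Corollary 3.1

For general $\theta$, model (1.1) reads $v_{t+1}=\omega+\mathbf A_t(\theta)v_t$ with iid matrices $\mathbf A_t(\theta)$. At $\theta_0$ these are $\operatorname{diag}(a_{it})$, so $\mathbb E\|\mathbf A_l\cdots\mathbf A_1\|^\nu<1/2$ for some $l$. This inequality persists near $\theta_0$. The stationary solution therefore exists there, and its series representation is continuous in probability with respect to $\theta$.

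Given $v_1$, the density of $(\varepsilon_1,\dots,\varepsilon_n)$ is continuous in $(\theta,v_1)$. By Scheffé's lemma, the law of the sample is continuous at $\theta_0$ in total variation, for each $n$.

Interior points near $\theta_0$ belong to $\Theta_1$. In particular, the coprimeness and rank conditions of BKS hold because $A^+$ is invertible. Hence

$$
\sup_{\theta\in\Theta_1}\mathbb P_\theta(Q_n>x)\ge\mathbb P_{\theta_0}(Q_n>x)\qquad\text{for every }n.
$$

Apply Theorem 3.1, and then Theorem 3.3(ii). $\square$

### 5.6. Proof of Proposition 3.1

In the notation of step (v) of Section 5.2,

$$
r_h^\circ=\langle\hat F_h-\hat M(x_h),\hat s\rangle_n-\langle\hat M(w_h),\hat s\rangle_n .
$$

Apply (5.13) to the first term. Since $F_h-P_h$ is orthogonal to the $M_k$, $k\in\mathcal R$, this term equals $\langle F_h-P_h,s\rangle_n+o_{\mathbb P}(n^{-1/2})$.

For the second term, use (5.6), (5.7) and Lemma 5.3 with index $(\theta,w)$, $|w|\le1$. They give

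$$
\sqrt n\,|\langle\hat M(w_h),\hat s\rangle_n|\preceq n^{-1/2}+\|\hat M(w_h)\|_n\le n^{-c}.
$$

Thus $\sqrt n\,r^\circ\xrightarrow{\mathrm d}\mathcal N(0,D)$, and $\hat D\to D$. $\square$
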